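\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QED}{\hfill$\blacksquare$}
\numberwithin{equation}{section}

\title{\Large\bf A short proof of the concentration bound for higher-order spectral clustering under weighted stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order spectral clustering finds the communities of a network from the leading eigenvectors of a \emph{motif adjacency matrix}. Guo, Zhang and Chang analyzed it under a weighted stochastic block model with $n$ nodes, link probabilities at most $p$ and mean weight $\alpha$. Their main theorem says that this matrix lies within $O(\sqrt{n^3\alpha p^5})$ of its expectation in spectral norm. We give a short proof that quotes no concentration theorem. It consists of a symmetrization, one row-sum computation and an elementary moment bound. It gives the stated rate whenever $n\alpha p$ is at least a constant multiple of $\log n$. The original statement is also applied with $n\alpha p\asymp(\log n)^\beta$ for a fixed $\beta<1$, and we show that it is false whenever $1\le n\alpha p=o(\log n)$. The proof therefore covers the whole range in which the theorem is true. The misclustering bound follows.
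\end{abstract}

\section{Introduction}\label{intro}

Many networks are organized into communities, and spectral clustering is a common way to find them. Its usual input records single edges. The higher-order version instead records the small subgraphs, most often triangles, that each pair of nodes shares \citep{benson,tsou}. The resulting motif adjacency matrix is harder to analyze, because one edge affects many of its entries.

\citet{gzc} studied this method under weighted stochastic block models (WSBMs). Write $\tau=np^2$ for the scale of the number of common neighbors of two nodes, and $d=n\alpha p$ for the scale of the weighted degree. Their Theorem 1 bounds the spectral deviation of the weighted motif adjacency matrix by $c\,\tau\sqrt d$. Their Theorem 2 converts this into a misclustering rate. The proof of the first theorem discretizes the unit ball, treats light and heavy pairs separately, and relies on two concentration inequalities for dependent sums.

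In this paper, we prove by a much shorter argument that the deviation is at most
\[
c\,(\tau+\log n)\sqrt{d+\log n}
\]
with high probability, for all $p$ and $\alpha$. The idea is as follows. Color the node pairs with three colors and keep the triangles that use all three. Given the weights of two colors, what remains is a sum of independent matrices with nonnegative entries. After random signs are inserted, the moments of such a sum are controlled by row sums alone.

The result is the bound of \citet{gzc} when $\tau$ and $d$ are at least of order $\log n$. They assume this for $\tau$, but they also use their theorem with $d\asymp(\log n)^\beta$ for a fixed $\beta<1$. We do not prove that case, because it is false: Proposition \ref{fail} gives a counterexample within their model.

Subsection \ref{related} describes earlier work. Section \ref{frame} sets up the model and the algorithm, and Section \ref{theory} states the results. Section \ref{disc} compares the proofs and Section \ref{concl} concludes. All proofs are in the Supplementary Material. The proof of Theorem \ref{main} uses only Lemmas \ref{sym}--\ref{deg}.

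\subsection{Related works}\label{related}

The closest works are \citet{gzc} and \citet{paul}. The latter proved the unweighted bound, assuming $np\ge c\log n$. Both follow the method of \citet{fks} and \citet{fo}, as used for block models by \citet{lr}, and both handle the dependence with inequalities of \citet{w16,w17}. We know of no other proof of these bounds.

Our tools have precedents. Decoupling by a random partition and symmetrization are classical \citep{pg}. \citet{tw} use decoupling to obtain simple norm bounds for polynomial random matrices, at the cost of logarithmic factors. For independent entries, \citet{bvh} proved a bound in which the logarithm is only additive. \citet{fock} bound a Gaussian matrix series by representing it as a creation operator plus its adjoint and restricting to low degrees. Our Lemma \ref{signs} is an elementary analogue of their Theorem 1.5 for random signs and nonnegative coefficients, and it uses the same device. We prove it in full and claim no novelty for the device.

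It is also well known that nodes of large degree govern the extreme eigenvalues of a random graph whose mean degree is $o(\log n)$ \citep{ks,bbk}. Our counterexample shows that the motif adjacency matrix inherits this behavior.

\section{Framework}\label{frame}

We begin with notation. For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms, and $X_{i*}$ is the $i$th row of $X$. For a vector, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual norms, and $\one$ is the all-ones vector. For a random variable, $\|X\|_{L^s}=(\E|X|^s)^{1/s}$. The letters $e,f$ denote pairs of distinct nodes, and $n\ge3$. The constant $c$ may change from line to line. We often use the fact that the spectral norm of a symmetric matrix with nonnegative entries is at most its largest row sum.

Let $\alpha,p\in(0,1]$, possibly depending on $n$. The weighted adjacency matrix $W$ is symmetric with zero diagonal, and we assume that
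\begin{equation}\label{model}
\text{the $W_e$ are independent},\qquad 0\le W_e\le1,\qquad \Prob(W_e>0)\le p,\qquad \E W_e\le\alpha p .
\end{equation}
As above, $\tau=np^2$ and $d=n\alpha p$. For a triple $T=\{i,j,k\}$, let $A_T$ be the $n\times n$ adjacency matrix of the triangle on $T$. Let $w_T=W_{ij}+W_{ik}+W_{jk}$ if all three weights are positive, and $w_T=0$ otherwise. The \emph{weighted motif adjacency matrix} is
\begin{equation}\label{motif}
W^M=\sum_T w_TA_T .
\end{equation}

The WSBM of \citet{gzc} is the following case of \eqref{model}. There are $K\ge2$ communities $G_1,\dots,G_K$ of size $n/K$, with membership matrix $\Theta\in\{0,1\}^{n\times K}$. An edge appears with probability $p$ within a community and $\rho p$ between communities, where $\rho=1-\lambda\in(0,1)$ is fixed. Each edge receives an independent weight from a nondegenerate law on $(0,1]$ with mean $\alpha$. Then $\E W^M_{ij}$ takes one value $h_1$ within communities and another value $h_2$ between them. The population matrix is
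\[
\mathcal W^M=\Theta\{(h_1-h_2)I_K+h_2\one\one^\intercal\}\Theta^\intercal=\E W^M+h_1I_n .
\]

Higher-order spectral clustering has three steps.
\begin{enumerate}
\item Compute $W^M$.
\item Let $\tilde U\in\mathbb R^{n\times K}$ hold orthonormal eigenvectors of $W^M$ for the $K$ eigenvalues of largest absolute value.
\item Output $\hat\Theta$, where $(\hat\Theta,\hat Y)$ minimizes $\|\hat\Theta\hat Y-\tilde U\|_{\rm F}$ over membership matrices and $K\times K$ matrices.
\end{enumerate}
As in the analysis of \citet{gzc}, the $k$-means problem in the last step is solved exactly. The following lemma records the size of the signal.

\begin{lemma}\label{pop}
In the WSBM with $n\ge4K$, the entries of $\mathcal W^M$ lie in $[0,3\tau d/n]$. The matrix is positive semidefinite, it has the same column space as $\Theta$, and its smallest nonzero eigenvalue $\lambda_K$ satisfies
\[
\tfrac34\lambda\rho^2\,\tau d/K\le\lambda_K\le3\tau d/K .
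\]
\end{lemma}

\section{Theoretical analysis}\label{theory}

We first state the concentration and clustering bounds and show where they stop being true. We then compare them with the bounds for edge-based clustering.

\subsection{Higher-order spectral clustering}

\begin{theorem}\label{main}
Assume \eqref{model}. For every $r>0$ there is a constant $c=c(r)$ such that, with probability at least $1-n^{-r}$,
\begin{equation}\label{general}
\|W^M-\E W^M\|_2\le c\,(\tau+\log n)\sqrt{d+\log n}.
\end{equation}
In particular, let $c',c''>0$ be arbitrary, and suppose that $p\ge c'\sqrt{\log n/n}$ and $d\ge c''\log n$. Then, with the same probability and $c=c(r,c',c'')$,
\begin{equation}\label{rate}
\|W^M-\E W^M\|_2\le c\sqrt D,\qquad D=\tau^2d=n^3\alpha p^5 .
\end{equation}
\end{theorem}

\begin{remark}\rm
No block structure is assumed, and every pair may have its own link probability and weight law. This covers the extension in Remark 3 of \citet{gzc}. With unit weights, \eqref{general} also contains Theorem 2 in the arXiv version of \citet{paul}.
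\end{remark}

\begin{remark}\rm
Theorem 1 of \citet{gzc} asserts \eqref{rate} with probability at least $1-n^{-r}-\exp(-r(\log n)^\beta)$. It has the same condition on $p$, and it assumes $d\ge c''(\log n)^\beta$ for ``any'' $\beta\in(0,1)$. If one constant $c''$ is meant to serve all $\beta$, then letting $\beta\uparrow1$ gives $d\ge c''\log n$. Theorem \ref{main} then proves the entire assertion, with a better probability. If $\beta$ is a single fixed number, as in their examples, the assertion is false by Proposition \ref{fail} below.
\end{remark}

We turn to clustering. Let $L(\hat\Theta,\Theta)$ be the sum over communities of the fraction of mislabeled nodes, minimized over permutations of the labels.

\begin{theorem}\label{mis}
Consider the WSBM with $p\ge c'\sqrt{\log n/n}$, and let $r>0$. There are constants $c_0,c$, depending only on $r,c',\lambda$, with the following property. If
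\begin{equation}\label{cond}
d\ge c_0\big(K^3+K\sqrt{\log n}\big),
\end{equation}
then with probability at least $1-n^{-r}$ there are sets $S_k\subseteq G_k$ such that all nodes outside $\bigcup_kS_k$ are labeled correctly up to one permutation, and
\begin{equation}\label{chain}
L(\hat\Theta,\Theta)\le\sum_{k=1}^K\frac{|S_k|}{|G_k|}\le c\min\Big\{\frac{K\|W^M-\mathcal W^M\|_2^2}{\lambda_K^2},\ \frac{K^3}{d}\Big\}.
\end{equation}
If $d\ge c''\log n$ and the constants may also depend on $c''$, then \eqref{cond} can be replaced by $d\ge c_0K^3$, and on the same event
\begin{equation}\label{last}
K\|W^M-\mathcal W^M\|_2^2/\lambda_K^2\le cK^3/d .
\end{equation}
\end{theorem}

For $d\ge c''\log n$, these are all the conclusions of Theorem 2 of \citet{gzc}. For fixed $K$, the rate $K^3/d$ persists down to $d$ of order $\sqrt{\log n}$. The next result shows what goes wrong when $d$ is small.

\begin{proposition}\label{fail}
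Consider WSBMs with $n\to\infty$, $n\ge4K$, $p\ge c'\sqrt{\log n/n}$ and $1\le d=o(\log n)$. Let each weight equal $1$ with probability $\alpha/2$ and $\alpha/(2-\alpha)$ otherwise, so that its mean is $\alpha$.
\begin{enumerate}
\item[(a)] $\|W^M-\E W^M\|_2/\sqrt D\to\infty$ in probability. For every constant $c$, both \eqref{rate} and \eqref{last} fail with probability tending to one.
\item[(b)] If $K=2$ and $d\le(\log n)^\beta$ for a fixed $\beta\in(0,1/2)$, then $\Prob\{L(\hat\Theta,\Theta)>1/2\}\to1$.
\end{enumerate}
\end{proposition}

Part (a) also applies along subsequences. So, within the parameter range of \citet{gzc}, the bound \eqref{rate} holds for all weight laws if and only if $d/\log n$ stays bounded away from zero.

\subsection{Comparison with edge-based spectral clustering}

The matrix $W$ is already a sum of independent nonnegative matrices, one for each pair. Our proof therefore applies to it without any coloring, with $a=2$ and $b=1$ in Lemma \ref{signs}, and it gives the familiar bound $c\sqrt{d+\log n}$. Table \ref{tab} lists the resulting orders.

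\begin{table}[ht]
\centering
\caption{Orders of the bounds under the WSBM when $p\ge c'\sqrt{\log n/n}$.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\hline
&Edge-based&Motif-based\\
\hline
Spectral bound&$\sqrt{d+\log n}$&$\tau\sqrt{d+\log n}$\\
Smallest nonzero population eigenvalue&$d/K$&$\tau d/K$\\
\hline
\end{tabular}
\end{table}

Passing to triangles multiplies both rows by $\tau$, so these bounds do not separate the two methods. The theoretical advantage derived in Section 3.2 of \citet{gzc} uses \eqref{rate} with $d=o(\log n)$, where it fails. This does not bear on the finite-sample gains in their experiments.

\section{Discussions}\label{disc}

\paragraph{Theory.} The earlier proof takes a union bound over a net of exponential size. Its light pairs need the typical bounded differences inequality. Its heavy pairs need a degree lemma, a discrepancy lemma, a second inequality for dependent sums, and a dyadic decomposition with six cases. Of all this, we keep only a degree estimate. The only inequalities quoted in our proof of Theorem \ref{main} are those of Jensen, Minkowski, Cauchy--Schwarz and Markov, and the row-sum bound for the spectral norm.

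The degree estimate also explains the failure for small $d$. Lemma 4 of \citet{gzc} obtains a failure probability $\exp(-c(\log n)^\beta)$ for one node, and the conclusion is then used for all $n$ nodes at once. The union bound that this step needs requires $d$ to be at least of order $\log n$.

\paragraph{Extensions.} Suppose that all weights are at most $w\le1$. Applying \eqref{general} to $W/w$ gives the bound $c(\tau+\log n)\sqrt{wd+w^2\log n}$. Thus, under the same condition on $p$, the rate \eqref{rate} does hold for small $d$ provided that $w^2\log n=O(d)$. For general weights, we have not determined whether the misclustering rate $K^3/d$ holds between the ranges of Theorem \ref{mis} and Proposition \ref{fail}(b).

\section{Conclusion}\label{concl}

The concentration of the weighted motif adjacency matrix follows from a three-coloring of the node pairs and a row-sum bound for signed sums of nonnegative matrices. This gives the spectral bound of \citet{gzc} in the full range where it is valid, together with their misclustering bound. Whether triangles improve on edges at the level of constants is not settled by these estimates.

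\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Proof of main results}

\subsection*{Proof of Lemma \ref{pop}}

Put $m=n/K$. Summing over the third node of a triangle gives
\[
h_1=3\alpha p^3\{m-2+(K-1)m\rho^2\},\qquad h_2=3\alpha p^3\{2(m-1)\rho^2+(K-2)m\rho^3\}.
\]
Both lie in $[0,3n\alpha p^3]$, and $n\alpha p^3=\tau d/n$. Since $1-\rho^2\ge\lambda\rho^2$, $m\le n/2$ and $n\ge8$,
\[
\frac{h_1-h_2}{3\alpha p^3}=(m-2)(1-\rho^2)+(K-2)m\lambda\rho^2\ge\lambda\rho^2(n-m-2)\ge\frac{\lambda\rho^2n}{4}.
\]
The columns of $\Theta/\sqrt m$ are orthonormal. Hence the nonzero eigenvalues of $\mathcal W^M$ are $m(h_1-h_2)$, with multiplicity $K-1$, and $m(h_1-h_2)+nh_2$. The claims follow. \QED

\subsection*{Proof of Theorem \ref{main}}

The proof has three steps. Each rests on one lemma, proved in Section \ref{aux}. Throughout, the $\eps_e$ are independent uniform signs, independent of $W$.

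\medskip\noindent\textbf{Step 1: Symmetrization.} Given a coloring $\chi$ of all node pairs with the colors $1,2,3$, call a triple \emph{rainbow} if its three pairs have different colors. For a pair $e$ and a color $\ell$, put
\[
H_e=\sum_{\text{rainbow }T\supset e}w_TA_T,\qquad Z_{\chi,\ell}=\sum_{e:\,\chi(e)=\ell}\eps_eH_e .
\]

\begin{lemma}[Symmetrization]\label{sym}
For every seminorm $\phi$ on $n\times n$ matrices and every $s\ge1$,
\[
\|\phi(W^M-\E W^M)\|_{L^s}\le27\max_{\chi,\ell}\|\phi(Z_{\chi,\ell})\|_{L^s}.
\]
\end{lemma}

\noindent\textbf{Step 2: Averaging over the signs.} For fixed weights we use the following bound.

\begin{lemma}[Signed sums]\label{signs}
Let $(H_e)$ be a finite family of deterministic symmetric $n\times n$ matrices with nonnegative entries. Suppose that the entries of each $H_e$ sum to at most $a$, and that $H=\sum_eH_e$ has entries at most $b$ and row sums at most $\Delta$. Then for every integer $q\ge1$,
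\[
\E\Big\|\sum_e\eps_eH_e\Big\|_2^{2q}\le n\{4a(\Delta+qb)\}^q .
\]
\end{lemma}

\noindent\textbf{Step 3: Averaging over the weights.} For $i\ne j$, let $\kappa_{ij}$ be the number of common neighbors of $i$ and $j$. Let $d_i^M=\sum_jW^M_{ij}$.

\begin{lemma}[Degrees]\label{deg}
For every integer $s\ge1$,
\[
\|\kappa_{ij}\|_{L^s}\le\tau+s,\qquad\|d_i^M\|_{L^s}\le18(\tau+s)(d+s).
\]
\end{lemma}

We now combine the steps. Put $q=\lceil\log n\rceil$, $\kappa=\max\kappa_{ij}$ and $\Delta=\max d_i^M$. Taking a maximum of at most $n^2$ variables multiplies an $L^s$ bound by at most $n^{2/s}$, which is less than $3$ for $s\ge2q$. So Lemma \ref{deg} gives
\begin{equation}\label{max}
\|\kappa\|_{L^{4q}}\le c(\tau+q),\qquad\|\Delta\|_{L^{2q}}\le c(\tau+q)(d+q).
\end{equation}
Fix $\chi$ and $\ell$. A rainbow triple has exactly one pair of color $\ell$, so $\sum_{\chi(e)=\ell}H_e\le W^M$ entrywise. The entries of $W^M$ are at most $3\kappa$, and the entries of $H_e$ sum to at most $6W^M_e\le18\kappa$. Apply Lemma \ref{signs} conditionally on $W$, with $a=18\kappa$ and $b=3\kappa$. By Cauchy--Schwarz and \eqref{max},
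\[
\big(\E\|Z_{\chi,\ell}\|_2^{2q}\big)^{1/q}\le72\,n^{1/q}\,\|\kappa(\Delta+3q\kappa)\|_{L^q}\le c(\tau+q)^2(d+q).
\]
By Lemma \ref{sym}, the variable $X=\|W^M-\E W^M\|_2$ therefore satisfies $\|X\|_{L^{2q}}\le c(\tau+q)\sqrt{d+q}$. Markov's inequality gives
\begin{equation}\label{markov}
\Prob\big\{X>\exp(r/2)\|X\|_{L^{2q}}\big\}\le\exp(-rq)\le n^{-r}.
\end{equation}
This proves \eqref{general}, of which \eqref{rate} is a special case. \QED

\subsection*{Proof of Theorem \ref{mis}}

We use the perturbation argument of \citet{dk} and the $k$-means argument of \citet{lr}, and we write both out. The next lemma is needed only to reach below $d\asymp\log n$. For $d\ge c''\log n$, the second bound in \eqref{noise} already follows from the first.

\begin{lemma}[Residual]\label{res}
In the WSBM with $d\ge1$, with probability at least $1-n^{-r}$,
\[
\|(W^M-\E W^M)\Theta\|_{\rm F}\le c(r)(\tau+\log n)\sqrt{nd}.
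\]
\end{lemma}

Take $c_0\ge1$, so that $n\ge d\ge K^3\ge4K$ and Lemma \ref{pop} applies. Let $U=\sqrt{K/n}\,\Theta$ and $F=W^M-\mathcal W^M=W^M-\E W^M-h_1I_n$. Note that $h_1\le3\tau d/n\le3\tau\sqrt d$. By Theorem \ref{main} and Lemma \ref{res}, used with $r+1$, with probability at least $1-n^{-r}$ we have
\begin{equation}\label{noise}
\|F\|_2\le c\,\tau\sqrt{d+\log n},\qquad\|FU\|_{\rm F}\le c\,\tau\sqrt{Kd}.
\end{equation}
We work on this event. For large $c_0$, Lemma \ref{pop} and \eqref{cond} give $\|F\|_2\le\lambda_K/2$.

First we compare $\tilde U$ with $U$. The projection $\Pi=I_n-\tilde U\tilde U^\intercal$ commutes with $W^M$. The norm $\|\Pi W^M\|_2$ is the $(K+1)$th singular value of $W^M$, which is at most $\|F\|_2$ because $\mathcal W^M$ has rank $K$. Write $\mathcal W^MU=U\Sigma$, where $\Sigma$ is symmetric with eigenvalues at least $\lambda_K$. Then
\[
\Pi U\Sigma=(\Pi W^M)\Pi U-\Pi FU,\qquad\text{and so}\qquad\|\Pi U\|_{\rm F}\le2\|FU\|_{\rm F}/\lambda_K .
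\]
Let $\sigma_1,\dots,\sigma_K\in[0,1]$ be the singular values of $U^\intercal\tilde U$, and let $O$ be an orthogonal polar factor of this matrix. Then
\[
\|\tilde U-UO\|_{\rm F}^2=2\sum_k(1-\sigma_k)\le2\sum_k(1-\sigma_k^2)=2\|\Pi U\|_{\rm F}^2 .
\]
Since $UO$ is feasible for $k$-means, the solution $\hat U=\hat\Theta\hat Y$ satisfies
\[
\|\hat U-UO\|_{\rm F}^2\le4\|\tilde U-UO\|_{\rm F}^2\le32\|FU\|_{\rm F}^2/\lambda_K^2 .
\]

Next we count the errors. Let $S_k=\{i\in G_k:\|\hat U_{i*}-(UO)_{i*}\|_2^2\ge K/(2n)\}$. Using $\|FU\|_{\rm F}^2\le K\|F\|_2^2$, \eqref{noise} and Lemma \ref{pop},
\[
\sum_k\frac{|S_k|}{|G_k|}\le\frac{64\|FU\|_{\rm F}^2}{\lambda_K^2}\le c\min\Big\{\frac{K\|F\|_2^2}{\lambda_K^2},\ \frac{K^3}{d}\Big\}.
\]
For large $c_0$ this is less than $1$, so every $G_k\setminus S_k$ is nonempty. Rows of $UO$ from different communities are at distance $\sqrt{2K/n}$. Hence nodes from different sets $G_k\setminus S_k$ have different rows in $\hat U$, and so different labels. There are only $K$ labels, so each of these $K$ sets carries exactly one. This proves the labeling claim and \eqref{chain}.

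Finally, let $d\ge c''\log n$. If $d\ge c_1K^3$, then also $d\ge\sqrt{c_1c''}\,K\sqrt{\log n}$, so \eqref{cond} holds once $c_1$ is large. The bound \eqref{last} follows from \eqref{noise} and Lemma \ref{pop}. \QED

\subsection*{Proof of Proposition \ref{fail}}

Both parts rest on the presence of many large rows.

\begin{lemma}[Large rows]\label{rows}
In the setting of Proposition \ref{fail}, let $k=k_n\ge d$ be an integer with $k\log(2k/d)=o(\log n)$, and put $\eta=\rho^2/8$. With probability tending to one, at least $\sqrt n$ rows of $W^M$ have Euclidean norm at least $\eta\tau\sqrt k$.
\end{lemma}

(a) Take $k=\lceil Cd\rceil$ for an arbitrary constant $C\ge1$. By Lemma \ref{pop}, the rows of $\E W^M$ and of $\mathcal W^M$ have norm at most $3\tau d/\sqrt n=o(\tau)$. The spectral norm is at least the norm of any row. So both $\|W^M-\E W^M\|_2$ and $\|W^M-\mathcal W^M\|_2$ exceed $\frac12\eta\tau\sqrt{Cd}$ with probability tending to one. Since $C$ is arbitrary and $\lambda_K\le3\tau d/K$, part (a) follows.

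(b) We show that the two leading eigenvectors are localized, so that $k$-means prefers an unbalanced partition. Fix $\gamma\in(\beta,1/2)$, and put $k=\lceil(\log n)^{2\gamma}\rceil$ and $t=\eta\tau\sqrt k/4$. Let $I$ index the rows given by Lemma \ref{rows}, and let $\theta_1,\theta_2$ be the leading eigenvalues of $W^M$, with $|\theta_1|\ge|\theta_2|$. The spectral decomposition gives
\[
16t^2|I|\le\sum_{i\in I}\|W^M_{i*}\|_2^2\le\theta_1^2+|I|\theta_2^2 .
\]
By \eqref{max}, $|\theta_1|\le\Delta=O_p(\tau\log n)$. Since $|I|\ge\sqrt n$, we get $|\theta_2|\ge2t$ with probability tending to one. On this event, each column $u$ of $\tilde U$ satisfies
\[
2t\|u\|_1\le\|W^Mu\|_1\le\sum_id_i^M|u_i|\le t\|u\|_1+\Big\{\sum_{i:\,d_i^M>t}(d_i^M)^2\Big\}^{1/2}.
\]
Thus $\|u\|_1^2\le\sum_i(d_i^M/t)^s$ for all $s\ge2$. Fix an integer $s\ge2/(\gamma-\beta)$. By Lemma \ref{deg}, the last sum has expectation $O(n/\log^2n)$, so $\|u\|_1^2=O_p(n/\log^2n)$.

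The $k$-means partition maximizes $Q=\sum_C\|\sum_{i\in C}\tilde U_{i*}\|_2^2/|C|$, where $C$ runs over the nonempty clusters. By the last estimate, $Q=O_p(1/\log^2n)$ uniformly over partitions whose two clusters both have at least $n/4$ nodes.

Some other partition does better. Choose the sign of $u$ so that its positive coordinates $u_1\ge u_2\ge\cdots$, after relabeling, have sum of squares at least $1/2$. Since $\sum_{j\le n}1/j\le1+\log n$, one of them satisfies $ju_j^2\ge1/(2+2\log n)$. Taking $\{1,\dots,j\}$ as a cluster gives $Q\ge ju_j^2\ge1/(2+2\log n)$. With probability tending to one, the optimal partition therefore has a cluster with fewer than $n/4$ nodes. More than $n/4$ nodes are then mislabeled, so $L>1/2$. \QED

\section{Proof of auxiliary lemmas}\label{aux}

\subsection*{Proof of Lemma \ref{sym}}

Let $M_\chi=\sum_{\text{rainbow }T}w_TA_T$. Each triple is rainbow for a fraction $2/9$ of all colorings. So $W^M-\E W^M$ is $9/2$ times the average of $M_\chi-\E M_\chi$ over $\chi$.

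Fix $\chi$, write $M=M_\chi$, and let $\E_\ell$ integrate out the weights of color $\ell$. Then
\[
M-\E M=(M-\E_1M)+\E_1(M-\E_2M)+\E_1\E_2(M-\E_3M).
\]
By Jensen's inequality, $\|\phi(M-\E M)\|_{L^s}\le3\max_\ell\|\phi(M-\E_\ell M)\|_{L^s}$.

Now $M=\sum_{\chi(e)=\ell}H_e$. Given the weights of the other two colors, each summand $H_e$ is a function of $W_e$ alone. Let $H'_e$ be the same function of an independent copy of $W_e$. The differences $H_e-H'_e$ are conditionally independent and symmetric in distribution. Jensen's inequality and the triangle inequality give
\[
\|\phi(M-\E_\ell M)\|_{L^s}\le\Big\|\phi\Big(\sum_{\chi(e)=\ell}\eps_e(H_e-H'_e)\Big)\Big\|_{L^s}\le2\|\phi(Z_{\chi,\ell})\|_{L^s}.
\]
The three factors multiply to $\frac92\cdot3\cdot2=27$. \QED

\subsection*{Proof of Lemma \ref{signs}}

Let $Z=\sum_e\eps_eH_e$. Then $\E Z^{2q}$ is the sum of $H_{e_1}\cdots H_{e_{2q}}$ over the sequences in which every index occurs an even number of times. Reading such a sequence from the left, keep track of the set of indices seen an odd number of times so far. This set starts and ends empty and gains or loses one element at each step, so it never has more than $q$ elements. Conversely, every such walk of $2q$ steps comes from exactly one sequence.

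Define a block matrix $R$, indexed by the sets $S$ of at most $q$ indices, by putting $R_{S,S\cup\{e\}}=H_e$ for $|S|<q$ and $e\notin S$, and setting all other blocks to zero. The correspondence above says that $\E Z^{2q}$ is the $(\emptyset,\emptyset)$ block of $(R+R^\intercal)^{2q}$. This block is $n\times n$, so
\[
\E\|Z\|_2^{2q}\le\tr\E Z^{2q}\le n\|R+R^\intercal\|_2^{2q}\le n\big(4\|RR^\intercal\|_2\big)^q .
\]
It remains to bound the row sums of the nonnegative matrix $RR^\intercal$. In block $S$ we have, coordinatewise,
\[
(RR^\intercal\one)_S\le\sum_{e\notin S}H_e\sum_{f\in S\cup\{e\}}H_f\one\le\sum_eH_e(H_e\one)+\sum_{f\in S}H(H_f\one).
\]
Each vector $H_f\one$ is nonnegative, and its coordinates sum to at most $a$. So the first sum is at most $aH\one\le a\Delta\one$, and each term of the second sum is at most $ab\one$. Since $|S|\le q$, we obtain $\|RR^\intercal\|_2\le a(\Delta+qb)$. \QED

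\subsection*{Proof of Lemma \ref{deg}}

If $X=\sum_vX_v$ is a sum of independent variables in $[0,1]$ and $\E X\le\mu$, then for every integer $s\ge1$,
\begin{equation}\label{scalar}
\|X\|_{L^s}\le\mu+s .
\end{equation}
Indeed, $\E(X_{v_1}\cdots X_{v_j}X)\le(j+\mu)\E(X_{v_1}\cdots X_{v_j})$, because at most $j$ terms of $X$ occur in the product and the others are independent of it. Summing over $v_1,\dots,v_j$ gives $\E X^{j+1}\le(\mu+j)\E X^j$, and \eqref{scalar} follows by induction. The bound on $\kappa_{ij}$ is the case $\mu=\tau$.

For the second bound, let $N$ be the set of neighbors of $i$, and let $\sigma=\sum_jW_{ij}$. Then
\[
d_i^M=2\sum_{T\ni i}w_T=2\sum_{j\in N}W_{ij}\kappa_{ij}+2\sum_{e\subset N}W_e .
\]
Condition on the $i$th row of $W$. Then \eqref{scalar} applies to each $\kappa_{ij}$ with $\mu=p|N|$, and to the last sum with $\mu=\alpha p|N|^2/2$. So the conditional $L^s$ norm of $d_i^M$ is at most $2\sigma(p|N|+s)+\alpha p|N|^2+2s$. By \eqref{scalar} again, the $L^{2s}$ norms of $\sigma$ and $|N|$ are at most $d+2s$ and $np+2s$. Since $\alpha,p\le1$, Cauchy--Schwarz gives
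\[
\|d_i^M\|_{L^s}\le2(d+2s)(\tau+3s)+(d+2s)(\tau+2s)+2s\le18(\tau+s)(d+s).
\]
\QED

\subsection*{Proof of Lemma \ref{res}}

We apply Lemma \ref{sym} with $\phi(X)=\|X\Theta\|_{\rm F}$, and keep $q,\kappa,\Delta$ and $a=18\kappa$ from the proof of Theorem \ref{main}. Fix $\chi,\ell$ and condition on $W$. Then $\phi(Z_{\chi,\ell})^2=\eps^\intercal\Gamma\eps$, where $\Gamma$ is the Gram matrix of the $H_e\Theta$ with $\chi(e)=\ell$. The entries of $\Theta\Theta^\intercal$ are $0$ or $1$, so $0\le\Gamma_{ef}\le(H_e\one)^\intercal H_f\one$. Summing along the diagonal and along a row gives
\[
\tr\Gamma\le a\,\one^\intercal W^M\one,\qquad\|\Gamma\|_2\le a\Delta .
\]
Because $\Gamma$ has nonnegative entries, the moments of $\eps^\intercal\Gamma\eps$ are at most those of $Y=g^\intercal\Gamma g$, where $g$ is a standard Gaussian vector. Integration by parts gives
\[
\E Y^{j+1}=\tr\Gamma\cdot\E Y^j+2j\,\E(g^\intercal\Gamma^2g\,Y^{j-1})\le(\tr\Gamma+2j\|\Gamma\|_2)\E Y^j .
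\]
Hence $\E Y^q\le(\tr\Gamma+2q\|\Gamma\|_2)^q$. Also, $\one^\intercal W^M\one=6\sum_Tw_T\le6\kappa\sum_eW_e$. Averaging over $W$ with Cauchy--Schwarz, \eqref{max} and \eqref{scalar}, we get
\[
\|\phi(Z_{\chi,\ell})\|_{L^{2q}}^2\le\Big\|18\kappa\Big(6\kappa\sum_eW_e+2q\Delta\Big)\Big\|_{L^q}\le c(\tau+q)^2\{nd+q(d+q)\}\le c(\tau+q)^2nd .
\]
The claim now follows from Lemma \ref{sym} and Markov's inequality, as in \eqref{markov}. \QED

\subsection*{Proof of Lemma \ref{rows}}

Take $n\ge8$ and disjoint node sets $I_1,I_2,I_3$ of size $\nu=\lfloor n/3\rfloor\ge n/4$. First reveal the edges between $I_1\cup I_2$ and $I_3$. Call $(i,j)\in I_1\times I_2$ \emph{good} if $i$ and $j$ have at least $\eta\tau$ common neighbors in $I_3$. This count has mean at least $2\eta\tau\to\infty$ and variance at most its mean. By Chebyshev's inequality, each pair is good with probability $1-o(1)$. By Markov's inequality, with probability tending to one at least three quarters of the pairs are good. In that case at least $m=\lceil\nu/2\rceil\ge n/8$ nodes of $I_1$ each lie in at least $m$ good pairs.

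Now reveal the weights between $I_1$ and $I_2$. Independently, each equals $1$ with probability at least $\pi=\rho d/(2n)$. Each of the nodes just found therefore lies in at least $k$ good pairs of weight $1$ with probability at least
\[
\binom mk\pi^k(1-\pi)^m\ge\Big(\frac{\rho d}{16k}\Big)^k\exp(-d)=n^{-o(1)}.
\]
These events are conditionally independent for different nodes. By Chebyshev's inequality, at least $\sqrt n$ of them occur with probability tending to one. A good pair of weight $1$ has $W^M_{ij}\ge\eta\tau$, so each corresponding row has norm at least $\eta\tau\sqrt k$. \QED

\end{document}
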